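# A note on the optimal rate of sample average approximation of almost calm random functions and subdifferentials

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sample average approximation; almost H-calmness; subdifferentials; minimax lower bound; stationary points

**Abstract.** Sun and Xu (2012) proved uniform exponential convergence of sample averages of almost H-calm random functions. This note determines the best possible rate in the uniformly almost calm case. Consider functions on the unit ball of $\mathbb R^n$, $n\ge2$, that are bounded by one and are calm with modulus one within radius $\delta(t)\le1$ outside an event of probability $t$. If $\delta$ is continuous and $\delta(t)/t$ is nondecreasing, the worst expected uniform error from $N$ independent samples equals, up to absolute constants,

$$\int_0^1\min\Big\{1,\sqrt{n\ln(e/\delta(t))/(Nt)}\Big\}\,dt .$$

The same integral is the minimax error for uniform approximation of the gradient of the expectation of a 1-Lipschitz, 1-weakly convex random function, when that gradient varies by at most $t$ over distance $\delta(t)$. Both lower bounds come from one function $\max(f,0)$, with $f$ of class $C^2$ and convex in the decision variable. The example disproves the sample size estimate of Sun and Xu. We also obtain lower bounds for stationary points.

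## 1. Introduction

In nonsmooth stochastic programming, the accuracy of stationary points obtained by sample average approximation (SAA) is usually controlled through uniform convergence of subdifferentials. This leads to averages of discontinuous random functions. Sun and Xu [15] handled such averages through *almost H-calmness*, which permits a jump near a given point on an event of small probability. They proved uniform exponential convergence, applied it to the subdifferential of $\max(f(x,\xi),0)$, and stated a sample size estimate of order $n\epsilon^{-2}\ln(1/\epsilon)$.

That estimate does not involve the radius of the neighborhood in which calmness holds. We show that this radius determines the worst-case error. For Lipschitz weakly convex functions, its role is taken by the modulus of continuity of the true gradient. Our results, for independent sampling and under the normalizations of Definitions 3.1 and 4.1, are as follows.

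* For $n\ge2$ we find the worst-case uniform error up to absolute constants, jointly in the dimension, the sample size and the radius function (Theorems 3.1 and 4.1). For gradients, the lower bound applies to every estimator.
* In particular, if the true gradient is $K$-Lipschitz, $K\ge1$, then uniform accuracy $\epsilon$ requires and is achieved by a sample of order $n\ln(eK)/\epsilon^2$, for small $\epsilon$. No factor $\ln(1/\epsilon)$ is needed, and the factor $\ln(eK)$ cannot be removed.
* For $\max(f,0)$ with $f\in C^2$ satisfying the transversality condition of [15], a compactly supported density in $L\ln^aL$ guarantees the rate $N^{-1/2}$ in dimension $n\ge2$ exactly when $a>1$ (Corollary 4.1).
* For $n\ge3$, the true gradient at an SAA stationary point can have the order of the worst uniform error. For the modulus $(\ln(e/r))^{-a}$, $a<1$, this also happens at the unique minimizer of a strongly convex problem in the plane, chosen according to $N$ (Theorem 4.2).

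The main work lies in the lower bounds. The upper bounds combine classical chaining with an elementary estimate for directional derivatives.

## 2. Existing results

Let $\xi$ be a random vector with law $P$ on a Borel set $\Xi\subset\mathbb R^q$, and let $\xi^1,\dots,\xi^N$ be independent copies with empirical measure $P_N$. All functions are Borel in $\xi$. For a random function $\phi(x,\xi)$ put

$$\psi(x):=\mathbb E[\phi(x,\xi)],\qquad \psi_N(x):=\frac1N\sum_{i=1}^N\phi(x,\xi^i).$$

In [15, Definition 3.1], $\phi$ is almost H-calm at $x$, with modulus $\kappa$ and order $\gamma$, if for each $t>0$ the inequality

$$|\phi(x',\xi)-\phi(x,\xi)|\le\kappa(\xi)\|x'-x\|^\gamma$$

holds for all $x'$ within some radius $\delta_x(t)$ of $x$ and all $\xi$ outside an open set of probability $O(t)$. The property is called uniform if the modulus, order and radius do not depend on $x$.

**Theorem 2.1** (See [15, Theorem 3.1]). *Let $\phi$ be bounded, lower semicontinuous and almost H-calm on a compact set $\mathcal X$. Suppose that $\psi$ is continuous and that the moment generating function of $\kappa$ is finite near zero. Then for each $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ with*

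$$\operatorname{Prob}\Big\{\sup_{\mathcal X}|\psi_N-\psi|\ge\epsilon\Big\}\le c(\epsilon)e^{-N\beta(\epsilon)}.$$

According to [15, Remark 3.1], for small $\epsilon$ one has $\operatorname{Prob}\{\sup_{\mathcal X}(\psi_N-\psi)\ge\epsilon\}\le\beta$ as soon as

$$N\ge\frac{O(1)\sigma^2}{\epsilon^2}\Big[n\ln\Big(O(1)D\big(4\mathbb E[\kappa]/\epsilon\big)^{1/\gamma}\Big)+\ln\frac1\beta\Big].\tag{2.1}$$

Here $D$ is the diameter of $\mathcal X$ and $\sigma$ is a sub-Gaussian constant.

Uniform convergence of subdifferentials, without a rate, holds when the function is almost surely strictly differentiable at each point; see Shapiro [14]. Rates of order $N^{-1/2}$, sometimes with logarithmic factors, are known under structural assumptions on the realizations. These include smoothness [10], a convex composite form with finite VC dimension [13], linear residuals or maxima of affine costs under density conditions [3], and uniform definability [17]. See [11] for definable discontinuous objectives. Davis and Drusvyatskiy [4] treat general weakly convex functions in the weaker graphical distance.

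The closest negative results are due to Tian and Royset. In [16] they show that the uniform law can fail for a convex function of two variables whose expectation is nonsmooth. In [17, Proposition 3.9] they obtain arbitrarily slow convergence for univariate piecewise affine Lipschitz functions under a discrete law. Our examples have continuously differentiable expectations, and we determine the exact rate for each modulus of the gradient.

Several ideas are borrowed. Placing small bumps inside a maximum and restoring convexity by a quadratic comes from [16]. Feldman [7] used exponentially large packings to obtain dependence on the dimension. The reduction to all subsets of a countable set is the mechanism of the Borisov–Durst theorem [5], and is related to the missing mass argument of [17]. The probabilistic tools are bracketing [12], binomial deviation estimates [1] and Assouad's method [18]. Letting an optimizer encode the sample is an idea from lower bounds on excess risk in high dimension [2,8].

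## 3. Almost calmness and the optimal rate

Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^n$. The letters $c,C$, without subscripts, denote positive absolute constants that may change from line to line. In upper bounds, expectations and probabilities of suprema are outer ones if necessary. All lower bounds are proved through measurable minorants.

**Definition 3.1.** A *radius function* is a continuous map $\delta:(0,1]\to(0,1]$ such that $\delta(t)/t$ is nondecreasing. A function $\phi:\mathcal B\times\Xi\to[-1,1]$ is *almost calm with radius $\delta$* if for all $x\in\mathcal B$ and $t\in(0,1]$ there is a Borel set $\Delta_x(t)$ with $P(\Delta_x(t))\le t$ such that

$$|\phi(x',\xi)-\phi(x,\xi)|\le\|x'-x\|$$

whenever $\xi\notin\Delta_x(t)$, $x'\in\mathcal B$ and $\|x'-x\|\le\delta(t)$.

By outer regularity of $P$, such a function is uniformly almost H-calm in the sense of [15], with $\kappa=\gamma=1$. A radius function is strictly increasing and satisfies $\delta(t)\le t$. Put

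$$\Lambda(t):=\ln\frac e{\delta(t)},\qquad R_N=R_N(n,\delta):=\int_0^1\min\Big\{1,\sqrt{\frac{n\Lambda(t)}{Nt}}\Big\}\,dt.\tag{3.1}$$

The integrand is nonincreasing in $t$ and at least $N^{-1/2}$. By dominated convergence, $R_N\to0$.

We begin with a form of the bracketing bound.

**Lemma 3.1.** *Let $\mathcal H$ be a family of Borel functions $\Xi\to[-1,1]$. Suppose that for each $t\in(0,1]$ there are at most $e^{3n\Lambda(t)}$ pairs $(\ell,u)$ of Borel functions with $\mathbb E[u-\ell]\le8t$, such that every $h\in\mathcal H$ satisfies $\ell\le h\le u$ for one of the pairs. Then $U_N:=\sup_{h\in\mathcal H}|(P_N-P)h|$ satisfies*

$$\mathbb E[U_N]\le CR_N,\qquad \operatorname{Prob}\{U_N\ge CR_N+\epsilon\}\le e^{-N\epsilon^2/2}\quad(\epsilon>0).\tag{3.2}$$

**Proof.** Truncate all brackets to $[-1,1]$. For $j\ge0$ set

$$t_j=2^{-j},\qquad H_j=n\Lambda(t_j),\qquad \epsilon_j=\min\{t_j,\sqrt{t_jH_j/N}\}.$$

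The integral in (3.1) over $[t_j/2,t_j]$ is at least $\epsilon_j/2$, so $\sum_j\epsilon_j\le2R_N$. Let $J$ be the first index with $H_J>Nt_J$. If $J=0$, then $R_N=1$ and the claim follows from $U_N\le2$.

Suppose $J\ge1$. Choose a bracket $(\ell_j(h),u_j(h))$ for each $h$ at each scale $t_j$. Let $W$ be the maximum of $|(P_N-P)v|$ over the chosen endpoints $v$ at scale $t_{J-1}$. Then

$$U_N\le W+8t_{J-1}=W+16\epsilon_J.$$

Put $u_{-1}=0$. As $h$ varies, there are at most $e^{6H_j}$ differences $u_j(h)-u_{j-1}(h)$. Each is bounded by 2 and has second moment at most $48t_j$. The Bernstein maximal inequality [19, Lemma 19.33] bounds the expected maximal deviation of $m$ functions, bounded by 2 and with second moments at most $v$, by $C(\sqrt{v\ln(1+m)/N}+\ln(1+m)/N)$. For $j<J$ this gives

$$\mathbb E\max_h\big|(P_N-P)(u_j(h)-u_{j-1}(h))\big|\le C\epsilon_j,$$

because $H_j\le Nt_j$. The lower endpoints satisfy the same bound. Summing over $j$ yields $\mathbb E[W]\le CR_N$.

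Changing one observation changes $W$ by at most $2/N$. The bounded differences inequality [9] now gives the tail bound. □

We next construct the example. It depends only on $n\ge2$; the radius function will enter through the distribution.

Write $d=n-1$, $x=(y,z)\in\mathbb R\times\mathbb R^d$ and $\rho=1/32$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $M\ge1$ bound $|\chi'|$ and $|\chi''|$. In every dimension, the gradient and the Hessian of $z\mapsto\chi(\|z\|)$ have operator norm at most $M$.

By comparing volumes, the ball of radius $1/2$ in $\mathbb R^d$ contains $2^d$ points with mutual distances at least $1/4$. Label them $v_\sigma$, $\sigma\in\{-1,1\}^d$. For a finite or infinite word $\alpha=(\alpha_1,\alpha_2,\dots)$ with letters in $\{-1,1\}^d$, put

$$z_\alpha=\sum_i\rho^{i-1}v_{\alpha_i}.$$

Distinct words of length $l$ give points at distance at least $\rho^{l-1}(1/4-1/31)>4\rho^l$. If $\alpha$ is infinite and $\alpha|l$ is its prefix of length $l\ge0$, then

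$$\|z_\alpha-z_{\alpha|l}\|\le\tfrac{16}{31}\rho^l.\tag{3.3}$$

An *index* is a pair $k=(l,j)$ with $l\ge1$ and $1\le j\le d$, and $l$ is its *level*. Define

$$w_k(z)=\sum_{|\alpha|=l}(\alpha_l)_j\,\chi\big(\|z-z_\alpha\|/\rho^l\big),\qquad \eta_k=\rho^{3l}/M.$$

The summands have disjoint supports. Hence $|w_k|\le1$, $\eta_k\|\nabla w_k\|\le\rho^{2l}$ and $\eta_k\|\nabla^2w_k\|\le\rho^l$.

Divide $[2^{-l},2^{1-l}]$ into $d$ equal intervals $I_k$, $k=(l,j)$, with midpoints $\tau_k$. The function $\theta_k(\tau)=\chi(6(\tau-\tau_k)/|I_k|)$ is supported in the interior of $I_k$ and equals 1 on its middle third $I_k'$. For $\xi=(\tau,s)\in\mathbb R^2$ put

$$F(x,\xi):=b(x)+s+\sum_k\eta_k\theta_k(\tau)w_k(z),\qquad b(x):=y+\tfrac12\|z\|^2.\tag{3.4}$$

For fixed $d$, the terms of level $l$ have $C^2$ norm $O(\rho^l)$, so $F$ is jointly $C^2$. For fixed $\xi$ at most one term is present. Therefore $F(\cdot,\xi)$ is $C^\infty$ and

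$$0\preceq\nabla_x^2F\preceq2I,\qquad \|\nabla_xF\|\le3\ \text{ for }x\in2\mathcal B,\qquad \partial F/\partial s=1.\tag{3.5}$$

Let $Q_k=I_k'\times[-\eta_k/2,\eta_k/2]$ and $Q_0=[0,1]\times[-5,-4]$. Since $b\le5/2$ on $2\mathcal B$, we have $F<0$ on $2\mathcal B\times Q_0$. In this example $\Xi$ is the compact set consisting of all these rectangles and the origin.

Given weights $p_k\ge0$ with $\sum_kp_k\le1/2$, let $P^p$ spread mass $p_k$ uniformly over $Q_k$ and the remaining mass uniformly over $Q_0$. This law is absolutely continuous. Write $p(A)=\sum_{k\in A}p_k$, $\hat p_k=P_N(Q_k)$, and

$$Z_N:=\sum_k(\hat p_k-p_k)_+,\qquad S_N(p):=\sum_k\min\{p_k,\sqrt{p_k/N}\}.$$

Thus $Z_N=\hat p(A_N)-p(A_N)$, where $A_N:=\{k:\hat p_k>p_k\}$.

**Proposition 3.1.** *The function* (3.4) *has the following properties.*

(i) *For every set $A$ of indices there is a point $x_A$ with $\|x_A\|\le3/5$ and $b(x_A)=0$ such that, for every index $k$ and $\xi\in Q_k$,*

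$$F(x_A,\xi)>0\ \text{ if }k\in A,\qquad F(x_A,\xi)<0\ \text{ if }k\notin A,\qquad \nabla_xF(x_A,\xi)=\nabla b(x_A).$$

(ii) *Under $P^p$, one has $\mathbb E[Z_N]\ge S_N(p)/8$.*

(iii) *For every radius function $\delta$ there are weights $p$, with $\sum_kp_k\le1/4$, such that $S_N(p)\ge cR_N$ for all $N$. Moreover, if $0\le p'\le2p$, $x\in2\mathcal B$ and $t\in(0,1]$, then*

$$P^{p'}(\Delta_x(t))\le t,\qquad\text{where }\ \Delta_x(t):=\{\xi\in\Xi\setminus Q_0:|F(x,\xi)|\le3\delta(t)\}.\tag{3.6}$$

**Proof.** Part (i). Choose the infinite word with $(\alpha_l)_j=1$ exactly when $(l,j)\in A$, and put $x_A=(-\|z_\alpha\|^2/2,z_\alpha)$. By (3.3), $\|x_A\|\le3/5$, and each $w_k$ is constant near $z_\alpha$ with value $(\alpha_l)_j$. On $Q_k$ we therefore have $F(x_A,\xi)=s+\eta_k(\alpha_l)_j$ with $|s|\le\eta_k/2$. The assertions follow.

Part (ii). Let $Y$ be a sum of independent centered variables bounded by 1, and let $v=\operatorname{Var}Y>0$. Then $\mathbb E[Y^4]\le v+3v^2$, and Hölder's inequality gives

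$$\mathbb E|Y|\ge\frac{v^{3/2}}{(\mathbb E[Y^4])^{1/2}}\ge\frac12\min\{v,\sqrt v\}.\tag{3.7}$$

Apply this to $Y=N(\hat p_k-p_k)$, for which $v\ge Np_k/2$ and $\mathbb E[Y_+]=\mathbb E|Y|/2$. Then sum over $k$.

Part (iii). Let $\omega(r)=\delta^{-1}(r)$ for $0<r\le\delta(1)$, and $\omega(r)=1$ for larger $r$. Then $\omega$ is nondecreasing, $\omega(0+)=0$, the ratio $\omega(r)/r$ is nonincreasing, and $\omega(r)\ge r$ for $r\le1$. For $i\ge0$ put

$$T_i=\omega(\rho^{8\cdot2^i}),\qquad D_i=T_i-T_{i+1},\qquad p_{(l,j)}=\frac{D_i}{4Md\,2^i}\quad(2^i\le l<2^{i+1}).$$

The total weight is $T_0/(4M)\le1/4$. If $2^i\le l<2^{i+1}$, the $p'$-weight of all levels from $l$ onward is at most

$$\frac{T_i}{2M}\le\frac{\omega(\rho^{4l})}{2M}.\tag{3.8}$$

Let $r=\delta(t)$, so that $\omega(r)=t$. By (3.8), the levels with $\rho^{4l}\le r$ contribute at most $t/2$ to $P^{p'}(\Delta_x(t))$. Conditionally on $Q_k$, the variable $F(x,\xi)$ is uniform on an interval of length $\eta_k$. So a level with $\rho^{4l}>r$ contributes at most

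$$\frac{\omega(\rho^{4l})}{2M}\cdot\frac{6Mr}{\rho^{3l}}\le3\omega(r)\rho^l.$$

These contributions sum to at most $3t/31$, which proves (3.6).

Finally, $T_0\ge2^{-40}$ and the integrand in (3.1) is nonincreasing. Hence $R_N$ is at most $2^{40}$ times the integral over $(0,T_0]$. For $T_{i+1}<t\le T_i$ we have $\delta(t)>\rho^{16\cdot2^i}$, and so $\Lambda(t)\le57\cdot2^i$. Since $\int_{T_{i+1}}^{T_i}t^{-1/2}dt\le2\sqrt{D_i}$ and $n\le2d$,

$$R_N\le C\sum_{i\ge0}\min\Big\{D_i,\sqrt{d\,2^iD_i/N}\Big\}\le CS_N(p).\qquad\square$$

**Theorem 3.1.** *Let $n\ge2$ and let $\delta$ be a radius function.*

(i) *If $\phi$ is almost calm with radius $\delta$, then $U_N=\sup_{\mathcal B}|\psi_N-\psi|$ satisfies* (3.2).

(ii) *There is a law $P^p$ under which the lower semicontinuous function $\phi=\mathbf 1_{\{F>0\}}$ is almost calm with radius $\delta$, $\psi$ is continuous on $\mathcal B$, and for all $N\ge1$,*

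$$\mathbb E\sup_{\mathcal B}(\psi_N-\psi)\ge cR_N,\qquad \operatorname{Prob}\Big\{\sup_{\mathcal B}(\psi_N-\psi)\ge cR_N\Big\}\ge c.$$

**Proof.** Part (i). Take a $\delta(t)$-net of $\mathcal B$ with at most $(3/\delta(t))^n$ points. For a net point $x_0$, use the endpoints $\phi(x_0,\xi)\pm\delta(t)$ outside $\Delta_{x_0}(t)$ and $\pm1$ on that set. The expected width is at most $4t$, so Lemma 3.1 applies.

Part (ii). Take $p$ from Proposition 3.1(iii). For $\xi\notin\Delta_x(t)$, the sign of $F(\cdot,\xi)$ is constant on the points of $2\mathcal B$ within distance $\delta(t)$ of $x$, by (3.5). With (3.6), this proves almost calmness and continuity of $\psi$.

By Proposition 3.1(i), $\psi_N-\psi$ takes the value $Z_N$ at $x_{A_N}$. Parts (ii) and (iii) of the proposition give $\mathbb E[Z_N]\ge cR_N\ge cN^{-1/2}$. Changing one observation changes $Z_N$ by at most $1/N$, so the Efron–Stein inequality gives $\operatorname{Var}Z_N\le1/N$. By the Paley–Zygmund inequality,

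$$\operatorname{Prob}\{Z_N\ge\mathbb E[Z_N]/2\}\ge\frac14\,\frac{(\mathbb E[Z_N])^2}{(\mathbb E[Z_N])^2+1/N}\ge c.\qquad\square$$

**Remark 3.1** (Sample size). Let $\delta(t)=(t/K)^{1/\gamma}$ with $K\ge1$ and $0<\gamma\le1$. Then $\Lambda(t)\le\gamma^{-1}\ln(eK)\ln(e/t)$, while $\Lambda(t)\ge\gamma^{-1}\ln(eK)$ for $t\le1/e$. Hence

$$R_N\asymp\min\Big\{1,\sqrt{\frac{n\ln(eK)}{\gamma N}}\Big\}.\tag{3.9}$$

For $\epsilon\le c$, the sample size needed for expected error $\epsilon$ therefore has order $n\ln(eK)/(\gamma\epsilon^2)$.

Next let $\delta_a(t):=t\exp(1-t^{-1/a})$ with $a>0$. Its inverse has order $(\ln(e/r))^{-a}$. Here $t^{-1/a}\le\Lambda(t)\le(1+a)t^{-1/a}$. For $N\ge2n$, with constants depending only on $a$,

$$R_N(n,\delta_a)\asymp\begin{cases}(n/N)^{1/2},&a>1,\\ (n/N)^{1/2}\ln(N/n),&a=1,\\ (n/N)^{a/(1+a)},&a<1.\end{cases}\tag{3.10}$$

The example in Theorem 3.1(ii) satisfies all hypotheses of Theorem 2.1, with $\kappa=\gamma=\sigma=1$ and $D=2$. For $a<1$, its error is at least of order $N^{-a/(1+a)}$ with probability bounded away from zero. Thus (2.1) is false, even if its constants may depend on the problem. The derivation of (2.1) overlooks that the net must also be finer than the calmness radius. Theorem 2.1 itself is unaffected.

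## 4. Application

We turn to subdifferentials. For a random function $g$, write $G(x)=\mathbb E[g(x,\xi)]$ and $G_N(x)=N^{-1}\sum_ig(x,\xi^i)$. Let $\partial$ denote the Clarke subdifferential and $\mathbb H$ the Hausdorff distance.

**Definition 4.1.** Let $\delta$ be a radius function. The class $\mathcal G(n,\delta)$ consists of the pairs $(g,P)$ such that:

(a) for each $\xi$, $g(\cdot,\xi)$ is 1-Lipschitz on $2\mathcal B$ and $g(\cdot,\xi)+\frac12\|\cdot\|^2$ is convex there;

(b) $G$ is finite on $2\mathcal B$ and differentiable on its interior, where $\|\nabla G(x)-\nabla G(x')\|\le t$ whenever $\|x-x'\|\le\delta(t)$ and $t\in(0,1]$.

The quantity of interest is

$$e_N:=\sup_{x\in\mathcal B}\mathbb H\big(\partial G_N(x),\{\nabla G(x)\}\big).$$

Condition (b) concerns only the expectation. Nothing is assumed about the shape of the sets where the realizations are nonsmooth.

**Theorem 4.1.** *Let $n\ge2$ and let $\delta$ be a radius function.*

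(i) *For every pair in $\mathcal G(n,\delta)$, the error $U_N=e_N$ satisfies* (3.2).

(ii) *Let $g=\max(F/8,0)$. There is a law $P^p$ with $(g,P^p)\in\mathcal G(n,\delta)$ such that $\mathbb E[e_N]\ge cR_N$ and $\operatorname{Prob}\{e_N\ge cR_N\}\ge c$ for all $N$.*

(iii) *For the same $g$ and a given $N$, let $V(x)\in\mathbb R^n$, $x\in\mathcal B$, be arbitrary measurable functions of the sample. There is a law $P^{p'}$ with $(g,P^{p'})\in\mathcal G(n,\delta)$ under which*

$$\mathbb E\sup_{x\in\mathcal B}\|V(x)-\nabla G(x)\|\ge cR_N.$$

**Proof.** Part (i). By (a), the directional derivative $g'(x,\xi;u)$ exists and is the support function of $\partial_xg(x,\xi)$. The same is true for $G_N$. Dominated convergence gives $\mathbb E[g'(x,\xi;u)]=\nabla G(x)^Tu$. Thus

$$e_N=\sup_{x,u\in\mathcal B}(P_N-P)g'(x,\cdot\,;u),$$

and these functions are bounded by 1.

Fix $t$ and put $r=\delta(t)$. Choose $x_0$ in a $tr$-net and $u_0$ in a $t$-net of $\mathcal B$, with $\|x-x_0\|\le tr$ and $\|u-u_0\|\le t$. The number of pairs $(x_0,u_0)$ can be taken to be at most $(9/r^3)^n\le e^{3n\Lambda(t)}$. Define

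$$D^+(x,\xi)=\frac{g(x+ru_0,\xi)-g(x,\xi)}r,\qquad D^-(x,\xi)=\frac{g(x,\xi)-g(x-ru_0,\xi)}r.$$

Weak convexity gives

$$D^-(x,\xi)-r/2\le g'(x,\xi;u_0)\le D^+(x,\xi)+r/2.$$

Replacing $x$ by $x_0$ changes $D^\pm$ by at most $2t$. Replacing $u_0$ by $u$ changes $g'$ by at most $t$. Since $r\le t$,

$$D^-(x_0,\xi)-\tfrac72t\le g'(x,\xi;u)\le D^+(x_0,\xi)+\tfrac72t.$$

By (b),

$$\mathbb E[D^+(x_0,\xi)-D^-(x_0,\xi)]=\int_0^1\big(\nabla G(x_0+\lambda ru_0)-\nabla G(x_0+(\lambda-1)ru_0)\big)^Tu_0\,d\lambda\le t.$$

The brackets have expected width at most $8t$, and Lemma 3.1 applies.

Part (ii). Take $p$ from Proposition 3.1(iii). We first show that $(g,P^{p'})\in\mathcal G(n,\delta)$ whenever $0\le p'\le2p$. Condition (a) follows from (3.5). For fixed $x$, the event $F(x,\xi)=0$ has probability zero. Hence $G$ is differentiable and

$$\nabla G(x)=\tfrac18\mathbb E\big[\mathbf 1_{\{F(x,\xi)>0\}}\nabla_xF(x,\xi)\big].$$

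If $\|x-x'\|\le\delta(t)$, the indicators at $x$ and $x'$ agree outside $\Delta_x(t)$. By (3.5) and (3.6),

$$\|\nabla G(x)-\nabla G(x')\|\le\tfrac18\big(2\delta(t)+6P^{p'}(\Delta_x(t))\big)\le t.\tag{4.1}$$

By Proposition 3.1(i), almost surely $G_N$ is smooth near every $x_A$, and

$$\nabla G_N(x_A)=\tfrac18\hat p(A)\nabla b(x_A),\qquad \nabla G(x_A)=\tfrac18p'(A)\nabla b(x_A).\tag{4.2}$$

The first coordinate of $\nabla b$ is 1. Taking $p'=p$ and $A=A_N$ gives $e_N\ge Z_N/8$. The required bounds on $Z_N$ were proved in Theorem 3.1.

Part (iii). Choose a finite set $S$ of indices with positive weights that accounts for at least half of $S_N(p)$. For $\sigma\in\{-1,1\}^S$ define

$$p^\sigma_k=p_k(1+\sigma_k\beta_k),\qquad \beta_k=\tfrac14\min\{1,(Np_k)^{-1/2}\}\qquad(k\in S),$$

and put $p^\sigma_k=0$ outside $S$. All these laws are admissible by part (ii).

If $\sigma$ and $\sigma'$ differ only at $k$, their laws differ only in the masses of $Q_k$ and $Q_0$. Their $\chi^2$ divergence is at most

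$$(2p_k\beta_k)^2\Big(\frac4{3p_k}+2\Big)\le8p_k\beta_k^2\le\frac1{2N}.$$

This also bounds their Kullback–Leibler divergence. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. Consequently, when $\sigma$ is uniform, any estimator of $\sigma_k$ errs with probability at least $1/4$.

Let $V_1$ be the first coordinate of $V$, and let $\hat\sigma$ minimize

$$L(\sigma'):=\max_{A\subset S}\big|V_1(x_A)-p^{\sigma'}(A)/8\big|,$$

with ties broken in a fixed order. By (4.2), $L(\sigma)$ is at most the uniform error of $V$ under $P^{p^\sigma}$. Moreover,

$$16L(\sigma)\ge\max_{A\subset S}|p^{\hat\sigma}(A)-p^\sigma(A)|\ge\sum_{k\in S}p_k\beta_k\mathbf 1_{\{\hat\sigma_k\ne\sigma_k\}}.$$

The average of $\mathbb E[L(\sigma)]$ over $\sigma$ is therefore at least $\frac1{64}\sum_{k\in S}p_k\beta_k\ge S_N(p)/512\ge cR_N$. Some $\sigma$ attains this bound. □

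By (3.9), the optimal sample size for a $K$-Lipschitz true gradient has order $n\ln(eK)/\epsilon^2$ when $K\ge1$ and $\epsilon\le c$. Since $\max(F/8,0)$ is convex, restricting to convex realizations does not reduce this order.

Remark 4.1 of [15] offers $\nabla_\xi f\ne0$ as a verifiable condition for exponential convergence. Our example satisfies it everywhere. The next result shows how the rate then depends on the integrability of the density.

**Corollary 4.1.** *Let $n\ge2$, $a>0$ and $g=\max(f,0)$ with $f\in C^2(\mathbb R^n\times\mathbb R^q)$. Suppose that $\Xi$ is compact, that $\nabla_\xi f\ne0$ at the zeros of $f$ in $2\mathcal B\times\Xi$, and that $\xi$ has a Lebesgue density $\pi$ with $\int\pi\ln^a(e+\pi)<\infty$.*

(i) *Then $\mathbb E[e_N]=O(R_N(n,\delta_a))$, with the orders given in* (3.10). *In particular, $\mathbb E[e_N]=O(N^{-1/2})$ if $a>1$.*

(ii) *For $a=1$ there is such a problem with $\sqrt N\,\mathbb E[e_N]\to\infty$. For $a<1$ there is one with $\mathbb E[e_N]\ge c_aN^{-a/(1+a)}(\ln N)^{-2}$ for all $N\ge2$.*

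**Proof.** Part (i). The constants $C_1,C_2,C_3$ below depend on the problem. By the implicit function theorem and compactness, $\{\xi\in\Xi:|f(x,\xi)|\le r\}$ has Lebesgue measure at most $C_1r$, uniformly in $x\in2\mathcal B$. A set of Lebesgue measure at most $\lambda$ has probability at most

$$\sqrt\lambda+C_2\ln^{-a}(e+\lambda^{-1/2}),$$

as one sees by splitting it according to whether $\pi\le\lambda^{-1/2}$. The argument for (4.1) then gives

$$\|\nabla G(x)-\nabla G(x')\|\le C_3(\ln(e/r))^{-a}\qquad(\|x-x'\|\le r\le1).$$

For $r=\delta_a(t)$ the right side is at most $C_3t$. The functions $g(\cdot,\xi)$ are uniformly Lipschitz and uniformly weakly convex on $2\mathcal B$. So Theorem 4.1(i) applies to a positive multiple of $g$.

Part (ii). Take $f=F/8$ and weights $p_{(l,j)}$ proportional to $l^{-1-a}\ln^{-2}(l+1)$, with total $1/2$. On rectangles of level $l$ we have $\ln(e+\pi)=O(l)$, so the integral condition holds. By (4.2) and Proposition 3.1(ii), $\mathbb E[e_N]\ge S_N(p)/64$.

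If $a=1$, then $\sqrt N\,S_N(p)$ increases to $\sum_k\sqrt{p_k}=\infty$. If $a<1$, put $l_0=\lceil N^{1/(1+a)}\rceil$. At levels $l_0\le l\le2l_0$ we have $p_k\le1/N$, so these levels contribute their full weight to $S_N(p)$. That weight is at least $c_aN^{-a/(1+a)}(\ln N)^{-2}$. □

We finish with stationary points. Every $x_N\in\mathcal B$ with $0\in\partial G_N(x_N)$ satisfies $\|\nabla G(x_N)\|\le e_N$. Theorem 4.1(i) therefore gives

$$\mathbb E\|\nabla G(x_N)\|\le CR_N.\tag{4.3}$$

One might hope that stationary points avoid the places where the uniform error is large. The following theorem shows that they need not.

**Theorem 4.2.** *Let $\delta$ be a radius function.*

(i) *If $n\ge3$, there is a pair in $\mathcal G(n,\delta)$ which, for every $N$, has an SAA stationary point $x_N\in\mathcal B$ with $\mathbb E\|\nabla G(x_N)\|\ge cR_N$.*

(ii) *Let $N\ge1$ and $t\in(0,1]$, and let $m$ be an integer such that*

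$$1\le m\le tN,\qquad \delta(t)\le N^{-2}(25tN/m)^{-8m}.\tag{4.4}$$

*There is a pair in $\mathcal G(2,\delta)$, depending on $N,t,m$, whose realizations are $C^1$ and strongly convex on $\mathbb R^2$ with an absolute modulus, such that the unique minimizer $x_N$ of $G_N$ lies in $\mathcal B$ and*

$$\mathbb E\|\nabla G(x_N)\|\ge c\sqrt{mt/N}.$$

**Proof.** Part (i). Use (3.4) and the weights of Proposition 3.1(iii) in dimension $n-1$. Add a scalar decision variable $u$ and put

$$g(x,u,\xi)=\tfrac1{40}\big(\max(F(x,\xi),0)-2ub(x)\big).$$

On $2\mathcal B$, the gradient and the Hessian of $2ub(x)$ have norms at most 17 and 10. Together with (3.5) and (4.1), this shows that the pair belongs to $\mathcal G(n,\delta)$.

The point $(x_{A_N},\hat p(A_N)/2)$ lies in $\mathcal B$. By (4.2) and $b(x_{A_N})=0$, the gradient of $G_N$ vanishes there. The gradient of $G$ at this point is $(-Z_N\nabla b(x_{A_N}),0)/40$. Its expected norm is at least $cR_N(n-1,\delta)\ge cR_N(n,\delta)/\sqrt2$.

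Part (ii). We arrange that the second coordinate of the minimizer records the sample counts. Let $\xi$ take each value $\pm1,\dots,\pm m$ with probability $t/(2m)$, and the value 0 with probability $1-t$. Let $\mathcal V$ be the set of vectors $\nu=(\nu_k)_{k\ne0}$ of nonnegative integers with sum at most $16tN$. Then

$$|\mathcal V|=\binom{\lfloor16tN\rfloor+2m}{2m}\le Q:=(25tN/m)^{2m}.$$

Choose $\zeta_k$, $k\ne0$, independently and uniformly in $[0,1/2]$. For distinct $\nu,\nu'\in\mathcal V$, the probability that $|(\nu-\nu')^T\zeta|<1/(2Q^2)$ is at most $2/Q^2$. There are fewer than $Q^2/2$ unordered pairs. We can therefore fix $\zeta$ so that the points $z_\nu=\nu^T\zeta/N$ have mutual distances at least $5\lambda$, where $\lambda=1/(10NQ^2)$. Put $\zeta_0=0$ and $\eta=\lambda^2/(4M)$. By (4.4),

$$\delta(t)\le400M\eta.\tag{4.5}$$

For $k\ge1$, let $\sigma_k(\nu)=1$ if $\nu_k\ge\nu_{-k}$ and $\sigma_k(\nu)=-1$ otherwise. Put $\sigma_{-k}=-\sigma_k$. Define

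$$h_k(z)=\sum_{\nu\in\mathcal V}\sigma_k(\nu)\chi\Big(\frac{z-z_\nu}\lambda\Big),\qquad \Gamma(u)=\max_{|v|\le2}\big(uv-\tfrac12v^2\big),$$

and, for $x=(y,z)\in\mathbb R^2$,

$$\tilde g(x,k)=\tfrac12y^2+\tfrac12(z-\zeta_k)^2+\mathbf 1_{\{k\ne0\}}\,\eta\,\Gamma\big(y/\eta-h_k(z)\big).$$

The function $\Gamma$ is $C^1$, and $\Gamma'$ is the projection onto $[-2,2]$. Also $|h_k|\le1$, $\eta|h_k'|\le\lambda/4$ and $\eta|h_k''|\le1/4$.

The last term of $\tilde g$ is a maximum of functions $vy-\eta vh_k(z)-\eta v^2/2$, whose Hessians have norm at most $1/2$. Hence $\tilde g(\cdot,k)$ is $\frac12$-strongly convex. The gradient of that term is

$$\Gamma'\big(y/\eta-h_k(z)\big)\,\big(1,-\eta h_k'(z)\big),$$

which is bounded by 3 and is $(2/\eta)$-Lipschitz. With $\tilde G=\mathbb E[\tilde g]$, it follows that for $\|x-x'\|\le\delta(t')$,

$$\|\nabla\tilde G(x)-\nabla\tilde G(x')\|\le t'+t\min\{6,2\delta(t')/\eta\}\le801Mt'.$$

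The last inequality is immediate if $t'\ge t$. If $t'<t$, it follows from $t\delta(t')\le t'\delta(t)$ and (4.5). Also $\|\nabla_x\tilde g\|\le6$ on $2\mathcal B$. Thus $g=\tilde g/(801M)$ defines a pair in $\mathcal G(2,\delta)$.

The optimality conditions for $x_N=(y_N,z_N)$ give $|y_N|\le\eta$ and $|z_N-N^{-1}\sum_i\zeta_{\xi^i}|\le\lambda/2$. Hence $x_N\in\mathcal B$ for every sample.

Now let $\nu$ be the observed counts, and put

$$S=\sum_{k\ne0}\nu_k,\qquad Y=\sum_{k=1}^m|\nu_k-\nu_{-k}|.$$

Suppose $S\le16tN$. Then $\nu\in\mathcal V$, each $h_k$ equals $\sigma_k(\nu)$ near $z_\nu$, and $\sum_k\nu_k\sigma_k(\nu)=Y$. Put $u=Y/(S+N\eta)\in[0,1]$. At $(\eta u,z_\nu)$, the gradient of the sample average of $\tilde g$ is

$$\big(\eta u+(Su-Y)/N,\ 0\big)=0.$$

So this point is $x_N$. Since $\sum_{k\ne0}\sigma_k(\nu)=0$,

$$\frac{\partial\tilde G}{\partial y}(x_N)=(\eta+t)u\ge\frac Y{16N}.\tag{4.6}$$

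Each difference $\nu_k-\nu_{-k}$ has variance $tN/m\ge1$. By (3.7), $\mathbb E[Y]\ge\frac12\sqrt{mtN}$, while $\mathbb E[Y^2]\le mtN$. Markov's inequality gives $\operatorname{Prob}\{S>16tN\}\le1/16$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[Y\mathbf 1_{\{S\le16tN\}}\big]\ge\tfrac12\sqrt{mtN}-\tfrac14\sqrt{mtN}=\tfrac14\sqrt{mtN}.$$

Together with (4.6), this proves the claim. □

**Remark 4.1.** For $\delta=\delta_a$ with $a<1$, take $t=(64N)^{-a/(1+a)}$ and $m=\lfloor tN\rfloor$. For large $N$ we have $\delta_a(t)\le e^{1-64tN}$ and $(25tN/m)^{8m}\le e^{32tN}$, so (4.4) holds. The resulting lower bound has order $N^{-a/(1+a)}$, which matches (4.3). For these moduli, strong convexity does not improve the worst-case order.

For $\delta(t)=t/K$ with $(25N)^{10}\le K\le e^N$, take $t=1$ and $m=\lfloor\ln K/(10\ln(25N))\rfloor$. The lower bound is then $c\sqrt{\ln K/(N\ln N)}$, within a factor of order $\sqrt{\ln N}$ of (4.3). We do not know which of the two bounds is closer to the truth for strongly convex minimizers in this range.
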